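# Basis Pursuit Pays for the Noise Twice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a lower bound on the excess risk of basis pursuit (the minimum $\ell_1$-norm interpolant) for every fixed infinite-dimensional Gaussian distribution of finite total variance. Along a sequence of sample sizes, this risk either diverges or exceeds that of $\mathsf{OLS}$ (the minimum $\ell_2$-norm interpolant) by at least $(1-o(1))\sigma^2$, where $\sigma^2$ is the noise variance. Basis pursuit is therefore inconsistent on every such distribution, however sparse the target. The bound is exact: $u\sigma^2$ and $v\sigma^2$ can be the limiting excess risks of $\mathsf{OLS}$ and basis pursuit if and only if $v\ge u+1$. We also show that at most one minimum $\ell_q$-norm interpolant is consistent on a given Gaussian distribution, and we find the limiting risks of all of them for independent features with power-law variances.

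## 1 Introduction

Whether an interpolant of noisy data generalizes depends on which interpolant is chosen. Chatterji and Long [CL21] compared two standard choices on Gaussian data whose covariance has $k$ diagonal entries equal to $1$ and $p-k$ equal to $\varepsilon$. They showed that basis pursuit has excess risk $\Omega(\sigma^2/\log^2(3p/n))$ from $n$ examples, even for a sparse target. When $p=n^2$, $\varepsilon=1/n^2$ and $k$ is constant, $\mathsf{OLS}$ has excess risk $O(1/n)$.

Within that family of covariances there is little room for improvement. Basis pursuit does converge, at the rate $\sigma^2/\log(p/n)$ [WDY22, SLL26]. However, these results use a new distribution for each sample size. The benign overfitting of $\mathsf{OLS}$ does not require this. For example, $\mathsf{OLS}$ is consistent for the single distribution whose features are independent Gaussians with variances
$$\lambda_j=\frac1{j\log^2(j+1)},\qquad j=1,2,\ldots$$
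(see [BLLT20]). One might expect basis pursuit to be consistent here too, only more slowly.

We show that its excess risk in this example converges to $\sigma^2$, so that its test error is twice the Bayes error. No other covariance of finite trace avoids this loss, and neither does any choice of target. Whenever the two excess risks have finite limits,
$$\lim R(\text{basis pursuit})\ \ge\ \lim R(\mathsf{OLS})+\sigma^2,$$
and every pair of nonnegative limits that satisfies this inequality occurs (Theorem 3.4).

The inequality comes from Theorem 3.1, which compares any two exponents and does not assume that limits exist. Informally, replacing the $\ell_r$-norm by the $\ell_q$-norm, for $q<r$, adds at least $(2/q-2/r)\sigma^2$ to the risk. Equality holds for independent features with variances $j^{-a}$, where the excess risk of the minimum $\ell_q$-norm interpolant converges to $(a-2+2/q)\sigma^2$ (Theorem 3.3).

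Two observations explain these results.

- The excess risk $R$ can be read from the growth of the norm. The squared norm needed to interpolate $n$ examples grows roughly like $n^{1+R/\sigma^2}$.
- Fitting the noise takes a "foolish crowd", in the language of [CL21], of at least $n^{1-o(1)}$ coordinates. On a vector spread evenly over $n$ coordinates, the squared $\ell_1$-norm is $n$ times the squared $\ell_2$-norm.

The extra factor of $n$ raises the growth exponent by one, which corresponds to an extra $\sigma^2$ of risk.

**Additional related work.** The sharp risk of basis pursuit for isotropic Gaussian features is due to Wang, Donhauser and Yang [WDY22]; see also [KP26]. Su, Li and Liu [SLL26] treat spiked covariances with a flat tail, and describe power-law spectra as an open problem. Theorem 3.3 solves it for independent features. The case $q=2$ of that theorem is known [Mal+22, CM24].

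Sufficient conditions for benign overfitting with other norms appear in [KZSS21, DRSY22, ALSS26, BS26]. Barzilai and Shamir [BS26] also construct, for each $n$, a non-Gaussian problem with exponentially many features on which basis pursuit fails. Our lower bound applies to every Gaussian distribution of finite total variance and infinite rank.

Locating an estimator by means of Gaussian widths is an established method [Cha14, KZSS21, ZKSS21, WDY22], and Lemmas 4.3–4.5 are a version of it. Rapid norm growth under power-law spectra was studied for the $\ell_2$-norm in [WSH24]. The rounding in Lemma 4.7 is a standard covering argument for $\ell_q$-balls (see [Sch84]). The new step is to compare growth exponents across norms, which removes the need to know anything about the correlations.

## 2 Preliminaries

A *scenario* is a distribution of $(x,y)$ of the following form:

- $x=(x_1,x_2,\ldots)$ is a centered Gaussian sequence, with variances $\lambda_j>0$ and arbitrary correlations, whose linear span is infinite-dimensional;
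- $y=f^\star+\xi$, where $f^\star$ lies in the closed linear span of the $x_j$ in $L^2$, and $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $x$, with $\sigma>0$.

For instance, $f^\star$ may be $\theta^\star\cdot x$ for a sparse $\theta^\star$. The scenario stays fixed as the number $n$ of independent examples grows. The *excess risk* of $\theta$ is
$$R(\theta)=\mathbb E(\theta\cdot x-f^\star)^2.$$

For $q\in[1,\infty]$, let $q^*$ be the dual exponent. Call $q>1$ *admissible* if $\sum_j\lambda_j^{q^*/2}<\infty$, and call $q=1$ admissible if $x_j\to0$ almost surely. Thus $2$ is admissible exactly when the total variance is finite, and every exponent below an admissible one is admissible.

For admissible $q$, the variable $\|x\|_{q^*}$ has finite moments. Hence $\theta\cdot x$ is a centered Gaussian variable for every $\theta\in\ell_q$, and
$$\|\theta\|_\Sigma:=\sqrt{\mathbb E(\theta\cdot x)^2}\le2\,\mathbb E|\theta\cdot x|\le 2\|\theta\|_q\,\mathbb E\|x\|_{q^*}.\tag{1}$$
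Under coordinatewise convergence, the balls of $\ell_q$ are compact and metrizable. On them, $\theta\mapsto\theta\cdot x$ is continuous, both almost surely and into $L^2$. Finitely supported interpolants exist almost surely, so a minimum $\ell_q$-norm interpolant exists. We write $\widehat\theta_q$ for any measurable choice of one. Basis pursuit is $\widehat\theta_1$ and $\mathsf{OLS}$ is $\widehat\theta_2$. An estimator is *consistent* if its excess risk tends to zero in probability.

**Notation.** The unit ball of $\ell_q$ is $\mathbb B_q$. A positive sequence $\lambda$ is *regularly varying with index $-a$* if $\lambda_i/\lambda_j\to\mu^{-a}$ whenever $j\to\infty$ and $i/j\to\mu\in(0,\infty)$. Examples are $j^{-a}\log^{c}(j+1)$ for any real $c$. The *lower logarithmic density* of $S\subseteq\mathbb N$ is $\liminf_{J\to\infty}\frac1{\log J}\sum_{n\in S,\,n\le J}\frac1n$. We write $f\sim g$ if $f/g\to1$. Constants may depend on the scenario and the exponents.

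## 3 Main results

Our main result compares two minimum-norm interpolants on an arbitrary scenario.

**Theorem 3.1.** *Fix a scenario and exponents $1\le q<r\le\infty$, with $r$ admissible. At least one of the following holds.*

*(a) Along a subsequence of sample sizes, $R(\widehat\theta_q)\to\infty$ in probability.*

*(b) For every $\varepsilon>0$, there is a set of sample sizes of positive lower logarithmic density along which, with probability tending to one,*
$$R(\widehat\theta_q)\ \ge\ R(\widehat\theta_r)+\Big(\frac2q-\frac2r-\varepsilon\Big)\sigma^2.$$

Either alternative rules out the consistency of $\widehat\theta_q$, which gives the following.

**Corollary 3.2.** *In any scenario, $\widehat\theta_q$ can be consistent only if $q$ is the largest admissible exponent. If $\sum_j\lambda_j<\infty$, then basis pursuit satisfies, for every $\varepsilon>0$,*
$$\limsup_{n\to\infty}\ \mathbb P\big[R(\widehat\theta_1)\ge(1-\varepsilon)\sigma^2\big]=1.$$

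The next theorem shows that the constant $2/q-2/r$ cannot be increased for any pair of exponents.

**Theorem 3.3.** *Suppose that the features are independent and that $\lambda$ is regularly varying with index $-a$. Then, for every admissible $q$ and every target,*
$$R(\widehat\theta_q)\to\Big(a-2+\frac2q\Big)\sigma^2\quad\text{in probability.}$$

For $\lambda_j=j^{-a}$ with $a>1$, the limits are $(a-1)\sigma^2$ for $\mathsf{OLS}$ and $a\sigma^2$ for basis pursuit. The theorem also shows that each exponent is the consistent one in some scenario. For $q>1$, take $\lambda_j=(j\log^2(j+1))^{-2/q^*}$. For $q=1$, take $\lambda_j=\log^{-2}(j+1)$, which has infinite total variance.

Together, the two theorems determine which pairs of limits are possible.

**Theorem 3.4.** *Let $u,v\in[0,\infty)$. There is a scenario with $\sum_j\lambda_j<\infty$ in which $R(\widehat\theta_2)\to u\sigma^2$ and $R(\widehat\theta_1)\to v\sigma^2$ in probability if and only if $v\ge u+1$.*

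Chatterji and Long also asked about two-layer diagonal linear networks. At initialization scale $\alpha$, the implicit regularizer of these networks [Woo+20] is
$$Q_\alpha(\theta)=\sum_j\psi_\alpha(\theta_j),\qquad \psi_\alpha(z)=z\operatorname{arcsinh}\frac z{2\alpha^2}-\sqrt{z^2+4\alpha^4}+2\alpha^2.$$
After rescaling, it approaches the $\ell_1$-norm as $\alpha\to0$ and the squared $\ell_2$-norm as $\alpha\to\infty$. Under power laws, every fixed $\alpha$ incurs the whole extra $\sigma^2$.

**Theorem 3.5.** *In the setting of Theorem 3.3, suppose that $a>1$. For every fixed $\alpha>0$, the excess risk of the interpolant that minimizes $Q_\alpha$ converges to $a\sigma^2$ in probability.*

Finally, the lower bound of Theorem 3.1 cannot be extended to all large sample sizes.

**Proposition 3.6.** *There is a scenario with independent features and $\sum_j\lambda_j<\infty$ in which $\mathsf{OLS}$ is consistent, while $R(\widehat\theta_1)$ tends in probability to $0$ along one subsequence and to $\infty$ along another.*

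The construction is given in Appendix A.

## 4 Proof of Theorem 3.1

By rescaling $y$, we assume from now on that $\sigma=1$. We first relate the risk to the growth of a Gaussian width, and then compare this growth for two norms.

**Definition 4.1.** Call a set *bounded* if it is bounded in $\ell_q$ for some admissible $q$. For a bounded set $A$, let
$$N(\theta)=\sqrt{1+\|\theta\|_\Sigma^2},\qquad W(A)=\mathbb E\sup_{\theta\in A}\frac{|\theta\cdot x|}{N(\theta)}.$$
For admissible $q$, let $W_q(B)=W(B\,\mathbb B_q)$ and $F_q(t)=\log W_q(e^t)$.

Multiplying $\theta$ by $\mu>1$ multiplies the ratio in this definition by a factor of at most $\mu$. On a bounded set, that factor exceeds one by a fixed amount. Hence $F_q$ is $1$-Lipschitz and strictly increasing. Clearly $W_q(B)\to0$ as $B\to0$. Restricting to $d$ linearly independent features shows that $\lim_{B\to\infty}W_q(B)\ge\sqrt{d-1}$ for every $d$. So $F_q$ has an increasing inverse $G_q:\mathbb R\to\mathbb R$.

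We use two standard tools. The first is Gaussian concentration: the supremum of a bounded centered Gaussian process with variances at most $\rho^2$ is sub-Gaussian about its mean, with variance proxy $\rho^2$. The second is the following consequence of concentration and Gordon's comparison inequality [Gor85, Gor88].

**Lemma 4.2.** *Let $U$ be a finite family of jointly Gaussian variables with mean zero and variance one, and let $w=\mathbb E\max_{u\in U}u$. Write $\mathbf u\in\mathbb R^n$ for the values of $u$ in $n$ independent draws of the family. For $t>0$, each of the following holds with probability at least $1-e^{-t^2/2}$:*
$$\min_{u\in U}\|\mathbf u\|_2\ge\sqrt{n-1}-w-t,\qquad\quad \min_{\|z\|_2=1}\max_{u\in U}z\cdot\mathbf u\ge w-\sqrt n-t.$$

For each $\delta\in(0,1/2]$, fix a finitely supported vector $\theta^\delta$ with $R(\theta^\delta)\le\delta^2/16$. By the triangle inequality,
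$$\Big|\sqrt{R(\theta^\delta+\theta)}-\|\theta\|_\Sigma\Big|\le\delta/4.\tag{2}$$
Put $\pi_n=e^{-\delta^2n/128}$. The next lemma says that $\theta^\delta+A$ can interpolate about $W(A)^2$ examples.

**Lemma 4.3.** *For $n\ge n_0(\delta)$ and every bounded set $A$, the following hold.*

*(i) If $W(A)\le e^{-\delta}\sqrt n$, then with probability at least $1-\pi_n$ the set $\theta^\delta+A$ contains no interpolant.*

*(ii) If $A$ is convex and symmetric and $W(A)\ge e^{\delta}\sqrt n$, then with probability at least $1-\pi_n$ the set $\theta^\delta+A$ contains an interpolant.*

**Proof.** The residual $e_\theta=(\theta^\delta+\theta)\cdot x-y=\theta\cdot x+e_0$ has standard deviation $\nu_\theta=\sqrt{1+R(\theta^\delta+\theta)}\ge1$. By (2), $\nu_\theta/N(\theta)\in[e^{-\delta/2},e^{\delta/2}]$. Also $\mathbb E|e_0|=\sqrt{2/\pi}\,\nu_0\le1$. The unit-variance variables $u_\theta=e_\theta/\nu_\theta$ therefore satisfy
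$$\mathbb E\sup_{\theta\in A}u_\theta\le e^{\delta/2}W(A)+1.$$
If $A$ is symmetric, they also satisfy $\mathbb E\sup_{\theta\in A}u_\theta\ge e^{-\delta/2}W(A)-1$. We apply Lemma 4.2 with $t=\delta\sqrt n/8$.

For (i), apply its first inequality to increasing finite subsets of $A$ whose union is dense under coordinatewise convergence. By continuity, with probability at least $1-\pi_n$,
$$\inf_{\theta\in A}\|\mathbf u_\theta\|_2\ge\delta\sqrt n/8-2>0.$$

For (ii), choose $\theta^{(1)},\ldots,\theta^{(l)}\in A$ with $\mathbb E\max_iu_{\theta^{(i)}}\ge e^{\delta/2}\sqrt n-2$. With probability at least $1-\pi_n$, the second inequality shows that no hyperplane separates the origin from the vectors $\mathbf u_{\theta^{(i)}}$. The origin is then a convex combination of them and, after reweighting, of the residual vectors $\mathbf e_{\theta^{(i)}}$. Residuals are affine in $\theta$, so the same combination of the points $\theta^\delta+\theta^{(i)}$ interpolates. ∎

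The effect of a dilation on $W$ constrains the risk of an interpolant. Expanding the set gives a lower bound on the risk, and shrinking it gives an upper bound.

**Lemma 4.4.** *Let $n\ge n_0(\delta)$ and $|h|\le1$. Let $A$ be bounded, with $W(e^hA)\le e^\kappa\sqrt n$. With probability at least $1-\pi_n$, every interpolant $\widehat\theta\in\theta^\delta+A$ satisfies*
$$\frac h{1+R(\widehat\theta)}\le\kappa+\frac{h^2}4+2\delta.$$

**Proof.** The function $s\mapsto s-\frac12\log(1+e^{2s}\|\theta\|_\Sigma^2)$ has derivative $N(\theta)^{-2}$ at zero, and its second derivative is at least $-1/2$ everywhere. Therefore
$$\frac{|e^h\theta\cdot x|}{N(e^h\theta)}\ge\exp\Big(\frac h{N(\theta)^2}-\frac{h^2}4\Big)\frac{|\theta\cdot x|}{N(\theta)}.$$
Let $A'=\{\theta\in A:h/N(\theta)^2\ge\kappa+h^2/4+\delta\}$. If $A'$ is nonempty, then
$$W(A')\le e^{-\kappa-\delta}W(e^hA)\le e^{-\delta}\sqrt n.$$
By Lemma 4.3(i), with probability at least $1-\pi_n$ there is no interpolant in $\theta^\delta+A'$. Finally, $z\mapsto1/(1+z^2)$ is $1$-Lipschitz, so (2) shows that $N(\theta)^{-2}$ is within $\delta/4$ of $1/(1+R(\theta^\delta+\theta))$. ∎

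For norm balls, this identifies $1/(1+R(\widehat\theta_q))$ with a slope of $F_q$.

**Lemma 4.5.** *Fix an admissible $q$ and $\delta\in(0,1/2]$. For all large $n$, the following holds. If $F_q(t)-\log\sqrt n\in[\delta,2\delta]$ and $|h|\le1$, then with probability at least $1-2\pi_n$,*
$$\frac h{1+R(\widehat\theta_q)}\le F_q(t+h)-F_q(t)+\frac{h^2}4+5\delta.$$

**Proof.** By Lemma 4.3(ii), with probability at least $1-\pi_n$ we have $\|\widehat\theta_q\|_q\le e^t+\|\theta^\delta\|_q$. Since $t\ge G_q(\log\sqrt n)\to\infty$, for large $n$ this implies $\|\widehat\theta_q-\theta^\delta\|_q\le e^{t+\delta}$. Apply Lemma 4.4 with $A=e^{t+\delta}\mathbb B_q$ and
$$\kappa=F_q(t+h+\delta)-\log\sqrt n\le F_q(t+h)-F_q(t)+3\delta.\qquad∎$$

It remains to compare $F_q$ with $F_r$. For the rest of this section, $q<r$, the exponent $r$ is admissible, and $\Delta=1/q-1/r$. We first show that only polynomially many coordinates matter to an $\ell_q$-ball.

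**Lemma 4.6.** *There is a constant $C$ such that, for every $B\ge2$, the coordinates can be split into a head $H$ and a tail $T$ with $|H|\le B^C$ and $B\,\mathbb E\|x_T\|_{q^*}\le1/2$.*

**Proof.** Order the features by decreasing variance. Admissibility of $r$ gives $\sqrt{\lambda_j}=O(j^{-1/r^*})$. Choose a finite $s$ with $r^*<s\le q^*$. For $T=\{j>p\}$,
$$\mathbb E\|x_T\|_{q^*}\le\Big(\sum_{j>p}\mathbb E|x_j|^s\Big)^{1/s}=O\big(p^{1/s-1/r^*}\big).$$
The exponent is negative, so a value of $p$ polynomial in $B$ suffices. ∎

On the head, each point of an $\ell_q$-ball is a sparse vector plus a vector of much smaller $\ell_r$-norm. The sparse part adds little to the width, whatever the correlations.

**Lemma 4.7.** *There is a constant $C$ such that, for all $B\ge2$ and all integers $m\ge1$,*
$$W_q(B)\le5\,W_r(Bm^{-\Delta})+C\sqrt{m\log B}.$$

**Proof.** Take $H$ and $T$ from Lemma 4.6, and let $A$ consist of the vectors in $B\,\mathbb B_q$ supported on $H$. For $\theta\in B\,\mathbb B_q$, inequality (1) applied to the tail gives $\|\theta_T\|_\Sigma\le1$. Thus $N(\theta_H)\le2N(\theta)$, and
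$$W_q(B)\le2W(A)+1/2.\tag{3}$$

Round each coordinate of $\theta\in A$ toward zero to a multiple of $Bm^{-1/q}$, obtaining $c=Bm^{-1/q}z$. The integer vector $z$ satisfies $\|z\|_1\le\|z\|_q^q\le m$, so there are at most $(2|H|+1)^m$ possible values of $c$. Moreover,
$$\|\theta-c\|_r\le\|\theta-c\|_q^{q/r}\,\|\theta-c\|_\infty^{1-q/r}\le Bm^{-\Delta}.$$

Partition $A$ into nonempty cells $A_{c,i}$ according to $c$ and the integer $i\ge0$ with $2^i\le N(\theta)<2^{i+1}$. By (1), $N(\theta)=O(B)$ on $A$. The number $L$ of cells therefore satisfies $\log L=O(m\log B)$.

If $\theta,\theta'\in A_{c,i}$, then $\phi=(\theta-\theta')/2$ has $\|\phi\|_r\le Bm^{-\Delta}$ and $N(\phi)\le\sqrt5\cdot2^i$. Since $x$ and $-x$ have the same law,
$$\mathbb E\sup_{\theta\in A_{c,i}}\theta\cdot x=\mathbb E\sup_{\theta,\theta'\in A_{c,i}}\frac{(\theta-\theta')\cdot x}2\le\sqrt5\cdot2^i\,W_r(Bm^{-\Delta}).$$
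Each variable $Z_{c,i}=2^{-i}\sup_{\theta\in A_{c,i}}\theta\cdot x$ is sub-Gaussian about its mean with variance proxy $4$. Because $A$ is symmetric,
$$W(A)\le\mathbb E\max_{c,i}Z_{c,i}\le\sqrt5\,W_r(Bm^{-\Delta})+\sqrt{8\log L}.$$
Substituting into (3) proves the lemma. ∎

We now combine the comparison with the bound on slopes.

**Proof of Theorem 3.1.** Suppose that (a) fails. Then there is an $M\ge1$ such that $\mathbb P[R(\widehat\theta_q)\le M]\ge1/M$ for all large $n$. Let $K=2(1+M)$.

**Step 1 ($G_q$ grows at most linearly).** Fix $h\in(0,1/K]$ and let $\delta=h^2/20$. For every large $t$ there is a large integer $n$ with $F_q(t)-\log\sqrt n\in[\delta,2\delta]$. The event in Lemma 4.5 then intersects the event $R(\widehat\theta_q)\le M$, so
$$F_q(t+h)-F_q(t)\ge\frac{2h}K-\frac{h^2}2\ge\frac hK.$$
Taking $h=K\eta$ shows that, for each $\eta\in(0,K^{-2}]$,
$$G_q(u+\eta)-G_q(u)\le K\eta\quad\text{for all large }u.\tag{4}$$
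In particular, $G_q(u)=O(u)$ and $G_q(u+3)=G_q(u)+O(1)$.

**Step 2 ($G_q$ outgrows $G_r$).** For large $u$, apply Lemma 4.7 with
$$B=e^{G_q(u)},\qquad m=\Big\lfloor\frac{e^{2u}}{4C^2\log B}\Big\rfloor.$$
By Step 1, $\log m=2u-O(\log u)$. Since $W_q(B)=e^u$, the lemma gives $W_r(Bm^{-\Delta})\ge e^u/10\ge e^{u-3}$. Hence $G_r(u-3)\le G_q(u)-\Delta\log m$. Replacing $u$ by $u+3$ and using Step 1 again,
$$G_q(u)-G_r(u)\ge2\Delta u-O(\log u).\tag{5}$$

**Step 3 (choosing the sample sizes).** We may assume that $\varepsilon<\Delta$. Put $C'=K^2/4+5$, and fix $\eta>0$ so small that $\eta\le K^{-2}$, $C'\eta\le1/2$ and $3KC'\eta\le\varepsilon/2$. Let
$$h_k=G_q((k+1)\eta)-G_q(k\eta),\qquad h'_k=G_r(k\eta)-G_r((k-1)\eta).$$
These numbers are positive, and (4) gives $h_k\le K\eta$ for large $k$. By telescoping and (5),
$$\sum_{k=1}^J(h_k-h'_k)\ge2\Delta\eta J-O(\log J).$$
Call $k$ *good* if $h_k-h'_k\ge(2\Delta-\varepsilon/2)\eta$. Since the summands are eventually at most $K\eta$, the good indices have lower density at least $\varepsilon/(2K)$.

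Now set $\delta=\eta^2$. Let $S$ consist of the integers $n$ such that $k\eta-\log\sqrt n\in[\delta,2\delta]$ for some good $k$. Different values of $k$ give disjoint intervals of integers. The interval for $k$ lies below $e^{2k\eta}$, and the sum of $1/n$ over it tends to $2\delta$. So $S$ has positive lower logarithmic density.

**Step 4 (comparing the risks).** Let $n\in S$ be large, and let $k$ be its good index. Then $0<h'_k\le h_k\le K\eta\le1$. Apply Lemma 4.5 to $q$ with $(t,h)=(G_q(k\eta),h_k)$, and to $r$ with $(t,h)=(G_r(k\eta),-h'_k)$. With probability at least $1-4\pi_n$,
$$\frac{h_k}{1+R(\widehat\theta_q)}\le\eta(1+C'\eta),\qquad\frac{h'_k}{1+R(\widehat\theta_r)}\ge\eta(1-C'\eta).$$
On this event,
$$R(\widehat\theta_q)-R(\widehat\theta_r)\ge\frac{h_k}{\eta(1+C'\eta)}-\frac{h'_k}{\eta(1-C'\eta)}\ge\frac{h_k-h'_k}\eta-3KC'\eta\ge2\Delta-\varepsilon.$$
This is (b). ∎

## 5 Proofs of Theorems 3.3 and 3.4

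We compute the limiting slope of $F_q$ from a self-similarity. A regularly varying sequence of variances looks like $k$ rescaled copies of itself.

In the lemmas of this section, the features are independent and $q$ is a fixed admissible exponent. We write $W^\lambda(B)$ for $W_q(B)$ when the variances are $\lambda$. The substitution $z_j=\sqrt{\lambda_j}\,\theta_j$ shows that $W^\lambda$ is nondecreasing in the sequence $\lambda$, and that $W^{c\lambda}(B)=W^\lambda(\sqrt c\,B)$.

**Lemma 5.1.** *(i) If every vector in $A$ is a sum of two vectors with disjoint supports, one in $A'$ and one in $A''$, then $W(A)\le W(A')+W(A'')$.*

*(ii) If $A$ is supported on $d$ fixed coordinates, then $W(A)\le\sqrt d$.*

*(iii) If $\lambda'_j/\lambda_j\to1$, then $W^{\lambda'}(B)\sim W^\lambda(B)$ as $B\to\infty$.*

**Proof.** By independence, deleting coordinates cannot increase $N$, which gives (i). Part (ii) follows from the Cauchy–Schwarz inequality. For (iii), choose $d$ such that $\lambda'_j\le(1+\varepsilon)^2\lambda_j$ for $j>d$. Then
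$$W^{\lambda'}(B)\le\sqrt d+W^\lambda((1+\varepsilon)B)\le\sqrt d+(1+\varepsilon)W^\lambda(B).$$
The same argument applies with $\lambda$ and $\lambda'$ exchanged, and both widths tend to infinity. ∎

Let $\lambda^{(k)}_j=\lambda_{\lceil j/k\rceil}$. These are the variances of $k$ independent copies of the feature sequence.

**Lemma 5.2.** *For each integer $k\ge1$, as $B\to\infty$,*
$$W^{\lambda^{(k)}}(B)\sim\sqrt k\;W^\lambda(k^{1/2-1/q}B).$$

**Proof.** Let
$$Z(B,\rho)=\sup\{\theta\cdot x:\|\theta\|_q\le B,\ \|\theta\|_\Sigma\le\rho\},\qquad\omega(B,\rho)=\mathbb EZ(B,\rho).$$
Both functions are nondecreasing in each argument, jointly concave and homogeneous of degree one. The variance of $Z(B,\rho)$ is at most $\rho^2$. We first claim that
$$W^\lambda(B)=\mathbb E\sup_{\rho>0}\frac{Z(B,\rho)}{\sqrt{1+\rho^2}}\ \sim\ \sup_{\rho>0}\frac{\omega(B,\rho)}{\sqrt{1+\rho^2}}.\tag{6}$$
The left side is at least the right side. For the converse, fix $\varepsilon\in(0,1)$ and take a finite grid from $\varepsilon$ to $1/\varepsilon$ with consecutive ratios at most $1+\varepsilon$. As functions of $\rho$, $Z(B,\rho)$ is nondecreasing and $Z(B,\rho)/\rho$ is nonincreasing. Restricting the random supremum to the grid therefore loses at most a factor of $1+\varepsilon$. Each remaining term has variance at most one, so exchanging the maximum and the expectation costs an additive constant depending only on $\varepsilon$. Since $W^\lambda(B)\to\infty$, (6) follows.

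Let $\omega_k$ be the function $\omega$ for $\lambda^{(k)}$, and put
$$\Omega=k\,\omega(k^{-1/q}B,\,k^{-1/2}\rho)=\sqrt k\;\omega(k^{1/2-1/q}B,\,\rho).$$
Dividing both constraints equally among the $k$ copies gives $\omega_k(B,\rho)\ge\Omega$.

For an upper bound, take a feasible $\theta$, and let $B_i$ and $\rho_i$ be the two norms of its restriction to the $i$th copy. Their averages are at most $k^{-1/q}B$ and $k^{-1/2}\rho$. Round them up to multiples of $\varepsilon B/k$ and $\varepsilon\rho/k$. This increases the bounds on the averages by at most a factor of $1+\varepsilon$. The number of possible rounded profiles depends only on $k$ and $\varepsilon$.

For each rounded profile, $\theta\cdot x\le\sum_iZ_i(B_i,\rho_i)$, where $Z_i$ is the function $Z$ for the $i$th copy. By concavity and homogeneity, this sum has mean at most $(1+\varepsilon)\Omega$. Its standard deviation is at most $2k\rho$. Maximizing over the profiles gives
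$$\Omega\le\omega_k(B,\rho)\le(1+\varepsilon)\Omega+C_{k,\varepsilon}\,\rho.$$
Divide by $\sqrt{1+\rho^2}$, take the supremum over $\rho$, and apply (6) to both $\lambda$ and $\lambda^{(k)}$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

**Proof of Theorem 3.3.** Let $b=a-1+2/q$. Regular variation gives $\lambda_j\sim k^{-a}\lambda_j^{(k)}$ for each $k$. By Lemmas 5.1(iii) and 5.2,
$$W^\lambda(B)\sim W^{\lambda^{(k)}}(k^{-a/2}B)\sim\sqrt k\;W^\lambda(k^{-b/2}B).$$
Equivalently, $F_q(t)-F_q(t-\frac b2\log k)\to\frac12\log k$. Since $F_q$ is increasing and $1$-Lipschitz, $b\ge1$.

Consider the set of real $h$ for which
$$F_q(t+h)-F_q(t)\to h/b\quad\text{as }t\to\infty.\tag{7}$$
It is an additive group. It is closed because $F_q$ is Lipschitz, and it is dense because it contains $\frac b2\log k$ for every $k$. So (7) holds for all $h$.

Fix $h\in(0,1/2]$. Apply Lemma 4.5 to both $h$ and $-h$, with $\delta=h^2$ and $t=G_q(\log\sqrt n+\delta)$. With probability tending to one,
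$$\Big|\frac1{1+R(\widehat\theta_q)}-\frac1b\Big|\le6h.$$
As $h$ is arbitrary, $R(\widehat\theta_q)\to b-1$ in probability. ∎

To obtain gaps larger than $\sigma^2$, we split each feature into identical parts. This changes basis pursuit but leaves $\mathsf{OLS}$ unchanged.

**Proof of Theorem 3.4.** If both limits exist, alternative (a) of Theorem 3.1 fails for $q=1$ and $r=2$. Alternative (b) then gives $v\ge u+1$.

Conversely, let $v\ge u+1$. Take independent centered Gaussians $z_j$ with variances $\mu_j=j^{-1-u}\log^{-2}(j+1)$, and let $m_j=\lceil j^{v-u-1}\rceil$. Let the features consist of $m_j$ identical copies of $z_j/\sqrt{m_j}$ for each $j$. The total variance is $\sum_j\mu_j<\infty$.

The cheapest way to produce $\beta z_j$ from these copies has $\ell_2$-norm $|\beta|$ and $\ell_1$-norm $\sqrt{m_j}\,|\beta|$. Hence $\mathsf{OLS}$ produces the same predictor as $\mathsf{OLS}$ on the independent features $z_j$, whose variances have index $-(1+u)$. Basis pursuit produces a basis pursuit predictor for the independent features $z_j/\sqrt{m_j}$, whose variances have index $-v$. By Theorem 3.3, the limiting excess risks are $u$ and $v$. ∎

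## 6 Proof of Theorem 3.5

Rescaling $y$ only changes $\alpha$, so we keep $\sigma=1$ and drop the subscript $\alpha$. The function $\psi$ is even and has the following properties:

- $\psi(z)/z$ is nondecreasing for $z>0$;
- $\psi(z)\sim z\log z$ as $z\to\infty$;
- $\psi(z)\ge c\min\{z^2,|z|\}$ for some $c>0$.

The sublevel sets of $Q$ are therefore bounded in $\ell_2$. They are also closed under coordinatewise limits, so a minimizing interpolant $\widehat\theta$ exists.

Since $a>1$, the exponents $1$ and $2$ are admissible. Summing (7) gives
$$W_1(B)=B^{1/(a+1)+o(1)},\qquad W_2(B)=B^{1/a+o(1)}.\tag{8}$$
Fix $\delta\in(0,1/2]$, and define $B=B_n$ by $W_1(B)=e^{2\delta}\sqrt n$. With $\gamma=(a-1)/2>0$, we have $B=n^{1+\gamma+o(1)}$. Choose $\varepsilon\in(0,\min\{\gamma,1\})$ so that $(\gamma+\varepsilon)/(\gamma-\varepsilon)<e^\delta$.

We will see that only coefficients of size between $n^{\gamma-\varepsilon}$ and $n^{\gamma+\varepsilon}$ contribute appreciably to the width. In that range, $\psi(z)$ is nearly proportional to $|z|$. The first lemma removes the larger coefficients.

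**Lemma 6.1.** *There are numbers $c_n=(1+o(1))(\gamma+\varepsilon)B\log n$ such that $Q(\widehat\theta)\le c_n$ with probability tending to one.*

**Proof.** A vector in $B\,\mathbb B_1$ has at most $m=Bn^{-\gamma-\varepsilon}=n^{1-\varepsilon+o(1)}$ entries of magnitude above $n^{\gamma+\varepsilon}$. Let $A'$ be the set of vectors in $B\,\mathbb B_1$ with at most $m$ nonzero entries. Take $H$ and $T$ from Lemma 4.6, with $q=1$ and $r=2$. For $\theta\in A'$,
$$\frac{|\theta\cdot x|}{N(\theta)}\le\sqrt m\,\max_{j\in H}\frac{|x_j|}{\sqrt{\lambda_j}}+B\|x_T\|_\infty.$$
Hence $W(A')=O(\sqrt{m\log B})=o(\sqrt n)$.

By Lemma 5.1(i), the convex symmetric set $A=B\,\mathbb B_1\cap n^{\gamma+\varepsilon}\mathbb B_\infty$ has $W(A)\ge W_1(B)-W(A')\ge e^\delta\sqrt n$ for large $n$. By Lemma 4.3(ii), with probability tending to one there is an interpolant $\theta\in\theta^\delta+A$. It satisfies
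$$Q(\theta)\le\|\theta\|_1\,\frac{\psi(\|\theta\|_\infty)}{\|\theta\|_\infty}\le(1+o(1))(\gamma+\varepsilon)B\log n.\qquad∎$$

The second lemma removes the smaller coefficients.

**Lemma 6.2.** *Let $A_n=\{\theta-\theta^\delta:Q(\theta)\le c_n\}$. For each $h\in[-1,1]$ and all large $n$,*
$$W(e^hA_n)\le\exp\Big(\frac h{a+1}+3\delta\Big)\sqrt n.$$

**Proof.** Given $\theta$ with $Q(\theta)\le c_n$, let $I=\{j:|\theta_j|>n^{\gamma-\varepsilon}\}$. The properties of $\psi$ give, uniformly in $\theta$,
$$\|\theta_I\|_1\le(1+o(1))\frac{\gamma+\varepsilon}{\gamma-\varepsilon}B,\qquad\|\theta_{I^c}\|_2^2\le\frac{n^{\gamma-\varepsilon}c_n}c=n^{a-\varepsilon+o(1)}.$$
Subtracting the corresponding parts of $\theta^\delta$ changes these norms by $O(1)$. By Lemma 5.1(i), for large $n$,
$$W(e^hA_n)\le W_1(e^{h+\delta}B)+W_2\big(n^{(a-\varepsilon)/2+o(1)}\big).$$
By (7), the first term is $(1+o(1))\exp\big(\frac{h+\delta}{a+1}+2\delta\big)\sqrt n$. By (8), the second is $o(\sqrt n)$. ∎

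**Proof of Theorem 3.5.** Fix $h\in(0,1/2]$ and take $\delta=h^2$. By Lemma 6.1, $\widehat\theta\in\theta^\delta+A_n$ with probability tending to one. Lemmas 6.2 and 4.4, applied to $h$ and $-h$, then give
$$\Big|\frac1{1+R(\widehat\theta)}-\frac1{a+1}\Big|\le6h$$
with probability tending to one. Since $h$ is arbitrary, $R(\widehat\theta)\to a$ in probability. ∎

## 7 Discussion

When the distribution may change with $n$, the difference between basis pursuit and $\mathsf{OLS}$ can be one of rates, as in [CL21]. For a fixed Gaussian distribution of finite total variance and infinite rank, basis pursuit is inconsistent, and the smallest possible gap between finite limiting risks is exactly $\sigma^2$.

The obstruction comes from the relation between the norm and the scale of the features. Sparsity alone does not cause it. By Theorem 3.3, rescaling independent features to have variances $\log^{-2}(j+1)$ makes basis pursuit consistent.

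Our results are asymptotic, and the sample size at which they take effect depends on the distribution. The proofs use Gaussianity through both inequalities of Lemma 4.2, and we do not know whether the same gap holds for independent sub-Gaussian features. Theorem 3.5 concerns the minimizer of the implicit regularizer and leaves out the boundary $a=1$. That is the case in which $\mathsf{OLS}$ is consistent, and it would be interesting to know when diagonal networks are consistent there too.

## Appendix A: Proof of Proposition 3.6

We stack infinitely many flat tails of the kind used in [CL21]. Let $f^\star=0$ and $\sigma=1$. Block $i$ has $p_i$ independent features of variance $\varepsilon_i=1/(i^2p_i)$, so the total variance is finite. Write $P_i=p_1+\cdots+p_i$ and $B_i=1/(i\sqrt{\varepsilon_i})$. Let $w_i$ be the expected maximum of $|x_j|$ over block $i$.

As $p_i\to\infty$, we have $w_i\to0$ and $B_iw_i\to\infty$. We can therefore make the following choices inductively. First choose $p_i\ge2P_{i-1}$ so large that
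$$B_iw_i\ge i\sqrt{P_{i-1}+1},\qquad eB'_lw_i\le2^{-i}\quad\text{for all }l<i.$$
Then choose $B'_i\ge B_i$ so large that the part of $B'_i\,\mathbb B_1$ supported on the first $i$ blocks has width $W$ at least $\sqrt{P_i}-1$. These choices ensure that, for $B\le eB'_i$, the blocks after the $i$th contribute at most $1$ to $W_1(B)$.

**Small risk for basis pursuit.** Let $B\in[B_i/e,B_i]$. A vector in $B\,\mathbb B_1$ supported on block $i$ has $\|\theta\|_\Sigma\le1/i$, so these vectors have width $(1+o(1))Bw_i$. By Lemma 5.1, the other blocks add at most $\sqrt{P_{i-1}}+1=o(Bw_i)$. Thus, for $t_i=\log B_i$ and $h\in(0,1/2]$,
$$F_1(t_i-h)-F_1(t_i)\to-h.$$
Take $\delta=h^2$ and choose $n_i$ with $F_1(t_i)-\log\sqrt{n_i}\in[\delta,2\delta]$. Along these sample sizes, Lemma 4.5 gives $1/(1+R(\widehat\theta_1))\ge1-6h$ with probability tending to one. A diagonal argument as $h\to0$ yields a subsequence along which the risk tends to zero.

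**Large risk for basis pursuit.** For $B\in[B'_i,eB'_i]$, Lemma 5.1 gives $|W_1(B)-\sqrt{P_i}|\le1$. So $F_1(t'_i+h)-F_1(t'_i)\to0$ for $t'_i=\log B'_i$. Choosing sample sizes in the same way, we obtain $1/(1+R(\widehat\theta_1))\le6h$ with probability tending to one. A diagonal argument yields a subsequence along which the risk diverges.

**Consistency of $\mathsf{OLS}$.** For decreasing variances, define the effective ranks
$$r_k=\frac{\sum_{j>k}\lambda_j}{\lambda_{k+1}},\qquad R_k=\frac{(\sum_{j>k}\lambda_j)^2}{\sum_{j>k}\lambda_j^2}.$$
We use the following consequence of the main theorem of [BLLT20] for Gaussian data with a zero target. There is a constant $c_0>0$ such that, with $k^*=\min\{k:r_k\ge c_0n\}$, $\mathsf{OLS}$ is consistent if $k^*/n\to0$ and $n/R_{k^*}\to0$.

In our example, $r_k$ decreases on $P_{i-1}\le k<P_i$, and $ip_i\le r_{P_{i-1}}\le2ip_i$. Hence $k^*=P_{i-1}$ for an index $i=i(n)\to\infty$ satisfying $(i-1)p_{i-1}<c_0n\le2ip_i$. Since the block sizes at least double,
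$$k^*\le2p_{i-1}\le\frac{2c_0n}{i-1},\qquad R_{k^*}\ge\frac{i^{-2}}{2/(i^4p_i)}=\frac{i^2p_i}2\ge\frac{c_0\,i\,n}4.$$
Both conditions hold, so $\mathsf{OLS}$ is consistent. ∎
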